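\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\fo}{f_{\mathrm{opt}}}

\title{A sharp linear convergence rate for the Jacobi-Proximal\\ Alternating Direction Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Jacobi-Proximal ADMM, a parallel method for multi-block convex problems with a linear constraint. Choi and Choi proved that it converges linearly when the costs are smooth and strongly convex and the constraint matrix has full row rank. We replace these hypotheses by an error bound, which is necessary, and we improve the rate. Let $\eta$ be the constant of the KKT error bound, and let $\mu_p,\mu_d$ be the quadratic growth constants of the augmented Lagrangian and of its dual counterpart. Existing analyses halve the error in about $\eta^{-2}$ or $1/\min\{\mu_p,\mu_d\}$ iterations. We prove that $O(1+1/\eta+1/\max\{\mu_p,\mu_d\})$ iterations suffice, without averaging or restarts, and that neither term can be improved. For smooth strongly convex costs, the bound of Choi and Choi drops from order $\kappa\chi$ to the optimal order $\sqrt{\kappa\chi}$, where $\kappa$ and $\chi$ are the condition numbers of the costs and of the constraint.
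\end{abstract}

\section{Introduction}\label{sec-1}
Let $f_i:\R^{n_i}\to(-\infty,+\infty]$ be convex, $A_i\in\R^{m\times n_i}$ and $c\in\R^m$. The problem studied in this paper is
\begin{equation}\label{eq-problem}
\min_{x_1,\dots,x_N}\ f(x):=\sum_{i=1}^N f_i(x_i)\qquad\text{subject to}\qquad Ax:=\sum_{i=1}^N A_ix_i=c .
\end{equation}
Resource allocation and regularized regression are typical instances. The Lagrangian and the augmented Lagrangian with penalty $\rho>0$ are
\[
\Lag(x;\lambda)=f(x)-\langle\lambda,Ax-c\rangle,\qquad
\Lag_\rho(x;\lambda)=\Lag(x;\lambda)+\frac\rho2\|Ax-c\|^2 .
\]

A Jacobi step minimizes $\Lag_\rho$ in each block while the other blocks keep their previous values, so that all blocks can be treated in parallel. The resulting method may diverge \cite{HHY}. He, Xu and Yuan \cite{HXY} and Deng, Lai, Peng and Yin \cite{DLPY} restored convergence with proximal terms. Algorithm~\ref{algo} is the version of \cite{DLPY}, with symmetric proximal matrices $P_i$, a damping parameter $\gamma$, and the notation $\|z\|_P^2=z^TPz$.

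\begin{algorithm}[ht]
\caption{Jacobi-Proximal ADMM}\label{algo}
Given $(x^0,\lambda^0)$, compute for $k=0,1,\dots$, in parallel over $i=1,\dots,N$,
\begin{align}
x_i^{k+1}&=\arg\min_{x_i}\Big\{f_i(x_i)+\frac\rho2\Big\|A_ix_i+\sum_{j\ne i}A_jx_j^k-c-\frac{\lambda^k}{\rho}\Big\|^2+\frac12\|x_i-x_i^k\|_{P_i}^2\Big\},\label{eq-x}\\
\lambda^{k+1}&=\lambda^k-\gamma\rho\,(Ax^{k+1}-c).\label{eq-l}
\end{align}
\end{algorithm}

The usual choices are $P_i=\tau_iI$ (standard proximal) and $P_i=\tau_iI-\rho A_i^TA_i$ (prox-linear).

Choi and Choi \cite{CC} proved linear convergence of Algorithm~\ref{algo} when every $f_i$ is $\alpha$-strongly convex and $L$-smooth and $A$ has full row rank. Let $c_A$ be the smallest positive singular value of $A$, and put
\[
\kappa=L/\alpha,\qquad \chi=\|A\|^2/c_A^2 .
\]
For every choice of parameters, their estimate needs at least order $\kappa\chi$ iterations to halve the error (Remark~\ref{rem-CC}).

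Here we prove a rate for general convex costs. They may be nonsmooth, they may contain constraints, and neither the minimizer nor the multiplier has to be unique. The rate depends on three constants defined in Section~\ref{sec-2}: the KKT error bound constant $\eta$, a primal growth constant $\mu_p$, and a dual growth constant $\mu_d$. For ill-conditioned problems they satisfy $\eta^2\lesssim\min\{\mu_p,\mu_d\}\lesssim\eta$ (Lemma~\ref{lem-compare}). Table~\ref{tab} compares the result with earlier ones.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Ref. & Assumptions & Iterations per halving\\
\midrule
\cite{CC} & SC, smooth, $A$ of full row rank & $\kappa\chi$ at best\\
\cite[Prop.~6]{Fercoq}, \cite{SCR} & SC, smooth & $\sqrt{\kappa\chi}+\chi$\\
\cite[Prop.~7]{Fercoq}, \cite{Jiang} & C, error bound & $1/\eta^{2}$\\
\cite{Fercoq} & C, growth of the smoothed gap & $1/\min\{\mu_p,\mu_d\}$\\
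\midrule
Theorem~\ref{thm-main} & C, error bound & $1/\eta+1/\max\{\mu_p,\mu_d\}$\\
Corollary~\ref{cor} & SC, dual function with growth $\nu$ & $\|A\|/\sqrt{\alpha\nu}$\\
Corollary~\ref{cor} & SC, smooth & $\sqrt{\kappa\chi}$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude for ill-conditioned problems. C and SC stand for convex and strongly convex costs. Entries in $\kappa,\chi,\nu$ use tuned parameters. The papers \cite{Fercoq,SCR,Jiang} treat the primal-dual hybrid gradient method or extensions of it.}\label{tab}
\end{table}

\subsection{Related works}
Deng et al.\ \cite{DLPY} obtained an $o(1/k)$ rate for Algorithm~\ref{algo}. He, Ma and Yuan \cite{HMY} treated the Jacobi splitting as a proximal augmented Lagrangian method and found the optimal coefficient $(2+\gamma)/4$ for its proximal term. We work in their parameter range. With prox-linear terms, Algorithm~\ref{algo} is the primal-dual hybrid gradient method (PDHG) \cite{CP} with extrapolation $1/\gamma$, for which the same range appears in \cite{BUG}.

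Linear convergence of ADMM under error bounds is studied in \cite{HSZ,YZZ}, among others. Jiang \cite{Jiang} showed, in the setting of semidefinite programming, that the KKT error bound is equivalent to uniform local linear convergence of PDHG. The qualitative picture is therefore known. Quantitatively, the error bound argument gives $O(\eta^{-2})$ iterations per halving, while its converse gives a lower bound of order $\eta^{-1}$ only. Averaging with restarts can close such a gap \cite{AHLL,Fercoq}, but it changes the algorithm.

The closest work is that of Fercoq \cite{Fercoq}. He observed that the error bound analysis can badly underestimate the speed of PDHG, and he introduced quadratic growth of the smoothed gap as a finer hypothesis. Up to normalization, $\mu_p$ and $\mu_d$ are the growth constants of the two halves of his smoothed gap, with smoothing parameters of order one. His hypothesis asks for a constant common to both halves, which corresponds to $\min\{\mu_p,\mu_d\}$. He also gives estimates specific to strongly convex costs.

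For smooth strongly convex costs, $\sqrt{\kappa\chi}$ is the optimal order for the number of matrix multiplications in a first-order method \cite{SCKR}. It has been reached with Chebyshev inner loops \cite{SCKR} and with specially designed momentum methods \cite{LG}. The bounds for PDHG-type methods in \cite{Fercoq,SCR} contain an additional term $\chi$.

\subsection{Contribution}
Our main result is that, down to the unavoidable $1/\eta$ iterations, the \emph{larger} of the two growth constants governs the last iterate. The reason is an equipartition property (Lemma~\ref{lem-equi}): while the method makes little progress, the primal and dual errors have nearly the same mean square, so it is enough to control one of them. Lower bounds show that the estimate is sharp. In particular, it determines the order of the complexity of each individual problem with $\max\{\mu_p,\mu_d\}\ge\eta$. It also gives square-root complexities for problems without smoothness and for problems without strong convexity.

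\subsection{Organization}
Section~\ref{sec-2} contains the assumptions and the main theorem, and Section~\ref{sec-3} contains the proof. Section~\ref{sec-4} analyzes the two test models of \cite{CC}, which supply the sharpness examples and applications. Section~\ref{sec-5} concludes.

\section{Statement of the main result}\label{sec-2}
We write $u=(x,\lambda)$ and $u^k=(x^k,\lambda^k)$. A function is $\alpha$-strongly convex if it stays convex after subtracting $\frac\alpha2\|\cdot\|^2$, and $L$-smooth if its gradient is $L$-Lipschitz. Set
\[
\beta=\gamma\rho,\qquad M_i=\rho A_i^TA_i+P_i,\qquad M=\diag(M_1,\dots,M_N),
\]
and let
\[
F(u)=\big(\partial f(x)-A^T\lambda\big)\times\{Ax-c\}
\]
be the KKT operator.

\begin{ass}\label{ass-1}
Each $f_i$ is closed, proper and convex, and the KKT set $U^*=F^{-1}(0)$ is nonempty.
\end{ass}

Then $U^*=X^*\times\Lambda^*$, where $X^*$ and $\Lambda^*$ are the closed convex sets of minimizers and multipliers. We denote the optimal value by $\fo$.

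\begin{ass}\label{ass-2}
We have $\rho>0$, $0<\gamma<2$ and $M\succ\frac{2+\gamma}{4}\rho A^TA$.
\end{ass}

The $P_i$ may be indefinite. The subproblems \eqref{eq-x} are uniquely solvable because $M\succ0$. We fix a margin $\epsilon$ such that
\begin{equation}\label{eq-eps}
0<\epsilon\le\frac{\min\{\gamma,2-\gamma\}}4,\qquad M\succeq\Big(\frac{2+\gamma}4+\epsilon\Big)\rho A^TA,
\end{equation}
and put $\Gamma=\epsilon^{-2}\ge16$. For the common choice $\gamma=1$, $M\succeq\rho A^TA$, one can take $\Gamma=16$.

Errors are measured with the positive definite matrices
\[
S=M-\frac\beta2A^TA,\qquad G=\diag(S,\beta^{-1}I_m),\qquad\text{by}\qquad \dis(u)=\min_{u^*\in U^*}\|u-u^*\|_G .
\]
Thus $\dis(u)^2=\dist_S(x,X^*)^2+\beta^{-1}\dist(\lambda,\Lambda^*)^2$. Fix $u^\circ=(x^\circ,\lambda^\circ)\in U^*$ and $R\in(0,\infty]$, and let $B_R=\{u:\|u-u^\circ\|_G\le R\}$. The case $R=\infty$ gives global statements. For $u^*=(x^*,\lambda^*)\in U^*$, consider the nonnegative gaps
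\[
\Phi_p(x;u^*)=\Lag_\rho(x;\lambda^*)-\fo,\qquad
\Phi_d(\lambda;u^*)=\fo-\min_v\Big\{\Lag(v;\lambda)+\frac12\|v-x^*\|_S^2\Big\}.
\]
The three constants are
\begin{equation}\label{eq-constants}
\eta=\inf\frac{\|w\|_{G^{-1}}}{\dis(u)},\qquad
\mu_p=\inf\frac{2\,\Phi_p(x;u^*)}{\dist_S(x,X^*)^2},\qquad
\mu_d=\inf\frac{2\beta\,\Phi_d(\lambda;u^*)}{\dist(\lambda,\Lambda^*)^2}.
\end{equation}
The infima run over $u=(x,\lambda)\in B_R$, $w\in F(u)$ and $u^*\in U^*\cap B_R$ for which the denominator is nonzero. We use $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

Finally, let $K$ be the least integer $k\ge1$ such that $\dis(u^k)\le\frac12\dis(u^0)$ for every $u^0\in B_R$, with $K=\infty$ if there is none. The iterates stay in $B_R$, so $K<\infty$ means uniform linear convergence on $B_R$.

\begin{thm}\label{thm-main}
Let Assumptions~\ref{ass-1} and \ref{ass-2} hold, and put $\mu=\max\{\mu_p,\mu_d\}$.
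\begin{enumerate}
\item[(i)] Suppose $\eta>0$ and $\mu>0$, and let
\begin{equation}\label{eq-ell}
\ell=\Big\lceil\max\Big\{20\Gamma,\ \frac{64}{\eta},\ \frac{2\Gamma}{\mu}\Big\}\Big\rceil,\qquad \sigma=1-\frac1{20\ell}.
\end{equation}
For every $u^0\in B_R$ and $k\ge0$,
\begin{equation}\label{eq-rate}
\dis(u^{k+\ell})^2\le\frac{19}{20}\dis(u^k)^2,\qquad \dis(u^k)^2\le\frac{20}{19}\,\sigma^k\dis(u^0)^2 .
\end{equation}
The iterates converge to a point $u^\infty\in U^*$ with $\|u^k-u^\infty\|_G\le2\dis(u^k)$, and $K\le28\ell$.
\item[(ii)] Every problem satisfies $K\ge\frac14(\eta^{-1}-\Gamma)$.
\item[(iii)] For all $0<b\le\frac14$ and $b^2\le q\le b$, there is an instance with $N=2$, $\Gamma=16$ and $R=\infty$ such that
\[
\frac b2\le\eta\le2b,\qquad \frac q2\le\mu_p,\mu_d\le3q,\qquad K\ge\frac1{4q}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
By Lemma~\ref{lem-compare}, the condition $\mu>0$ follows from the error bound on $B_{2R}$. Hence (i) applies on every ball exactly when the algorithm converges uniformly linearly on every ball.

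Suppose $\eta\le1/(2\Gamma)$. If $\mu\ge\eta>0$, then (i) and (ii) give $\frac1{8\eta}\le K\le28\lceil4\Gamma/\eta\rceil$ for the problem at hand. In the remaining range $\eta^2\lesssim\mu\le\eta$, part (iii) shows that the order $1/\mu$ is attained.
\end{rem}

The next result expresses the rate through more familiar quantities. Let $d(\lambda)=\inf_x\Lag(x;\lambda)$ be the dual function, and let $\tau=\|M\|$.

\begin{cor}\label{cor}
Let Assumptions~\ref{ass-1} and \ref{ass-2} hold, let $\alpha,\nu>0$, and assume one of the following.
\begin{enumerate}
\item[(a)] Every $f_i$ is $\alpha$-strongly convex, and $\fo-d(\lambda)\ge\frac\nu2\dist(\lambda,\Lambda^*)^2$ whenever $(x,\lambda)\in B_R$.
\item[(b)] For $i$ in some index set $\mathcal I$, the cost $f_i$ is $L_i$-smooth, and $\sum_{i\in\mathcal I}(L_i+\tau)^{-1}A_iA_i^T\succeq\nu I_m$. Moreover, $f(x)-\fo\ge\frac\alpha2\dist(x,X^*)^2$ whenever $Ax=c$ and $\|x-x^\circ\|_S\le2R$.
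\end{enumerate}
Then \eqref{eq-rate} holds with
\[
\ell\le\lceil28\Gamma/\delta\rceil,\qquad \delta=\min\{1,\ \alpha/\tau,\ \gamma\rho\nu\}.
\]
In particular, suppose $A\ne0$ and (a) holds with $R=\infty$. The choice
\[
\gamma=1,\qquad \rho=\frac{\sqrt{\alpha/\nu}}{\|A\|},\qquad P_i=\rho\|A\|^2I-\rho A_i^TA_i
\]
gives $K=O(1+\|A\|/\sqrt{\alpha\nu})$ with an absolute constant. If all $f_i$ are $\alpha$-strongly convex and $L$-smooth, one can take $\nu=c_A^2/L$, and then $K=O(\sqrt{\kappa\chi})$ whatever the rank of $A$.
\end{cor}

\begin{rem}\label{rem-CC}
The parameter condition of \cite{CC} implies $M_i\succ\frac{\rho}{\xi_i}A_i^TA_i$ for some $\xi_i>0$ with $\sum_i\xi_i<2-\gamma$. By the Cauchy--Schwarz inequality, $M\succ\frac\rho{2-\gamma}A^TA\succeq\frac{2+\gamma}4\rho A^TA$. Corollary~\ref{cor} therefore covers all problems and parameters of that paper.

The factor $\sigma_0$ obtained there satisfies $1-\sigma_0\le2\gamma\rho sc_A^2$, and the condition on $s$ used in its proof implies $2s(\rho^2\|A\|^4+L^2)<\alpha$. Since $\rho^2\|A\|^4+L^2\ge2\rho\|A\|^2L$, it follows that $1-\sigma_0<1/(\kappa\chi)$. Our gain is in the order of the rate. The numerical constants above are not optimized, and earlier estimates can be better on well-conditioned problems.
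\end{rem}

\section{Proof of the main result}\label{sec-3}
Assumptions~\ref{ass-1} and \ref{ass-2} are in force throughout. We use the following standard facts \cite{BC}. The operator $F$ is maximal monotone. Hence, for $t>0$ and any $v$, there is a unique $z=J_t(v)$ with $G(v-z)\in tF(z)$. The map $J_t$ and the $G$-projection onto $U^*$ are nonexpansive in $\|\cdot\|_G$ and fix the points of $U^*$. Both therefore map $B_R$ into itself.

Given $u^*\in U^*$, let
\[
h(y)=\Lag(x^*+y;\lambda^*)-\fo,\qquad h^*(g)=\sup_y\{\langle g,y\rangle-h(y)\}.
\]
We have $h\ge0=h(0)$, and so $h^*\ge0$. The definitions give, for every vector $g$,
\begin{align}
\Phi_p(x;u^*)&=h(x-x^*)+\frac\rho2\|Ax-c\|^2,\label{eq-Pp}\\
\Phi_d(\lambda;u^*)&=\sup_y\Big\{\langle\lambda-\lambda^*,Ay\rangle-h(y)-\frac12\|y\|_S^2\Big\}
\le h^*(g)+\frac12\|A^T(\lambda-\lambda^*)-g\|_{S^{-1}}^2.\label{eq-Pd}
\end{align}
If $w=(a,b)\in F(u)$, then $g=a+A^T(\lambda-\lambda^*)$ belongs to $\partial h(x-x^*)$ and $b=A(x-x^*)$. Thus
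\begin{equation}\label{eq-FY}
h(x-x^*)+h^*(g)=\langle g,x-x^*\rangle=\langle w,u-u^*\rangle .
\end{equation}

The first lemma is a basic descent estimate in the parameter range of \cite{HMY}. We write it as an inexact proximal point step, in the manner of Solodov and Svaiter \cite{SS}. Put $r^k=Ax^k-c$ and, for $k\ge1$,
\begin{gather*}
e^k=\rho\Big(\frac\gamma2r^k-\frac{2-\gamma}2r^{k-1}\Big),\qquad
\tilde u^k=(x^k,\lambda^k+e^k),\qquad w^k=G(u^{k-1}-u^k),\\
H_k=\|x^k-x^{k-1}\|_S^2+(2-\gamma)\rho\langle r^k,r^{k-1}\rangle .
\end{gather*}

\begin{lem}\label{lem-step}
For $k\ge1$ we have $w^k\in F(\tilde u^k)$, and for every $z$,
\begin{equation}\label{eq-identity}
\|u^{k-1}-z\|_G^2-\|u^k-z\|_G^2=H_k+2\langle w^k,\tilde u^k-z\rangle .
\end{equation}
Moreover,
\begin{equation}\label{eq-small}
\max\Big\{\|x^k-x^{k-1}\|_S^2,\ \ \rho\|r^k\|^2,\ \ \beta^{-1}\|e^k\|^2,\ \ \|S(x^k-x^{k-1})-A^Te^k\|_{S^{-1}}^2\Big\}\le\Gamma H_k .
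\end{equation}
\end{lem}

\begin{proof}
The optimality conditions of \eqref{eq-x} read
\[
A^T(\lambda^{k-1}-\rho r^{k-1})-M(x^k-x^{k-1})\in\partial f(x^k).
\]
Substituting $M=S+\frac\beta2A^TA$ and $\lambda^{k-1}=\lambda^k+\beta r^k$ turns the left side into $A^T(\lambda^k+e^k)-S(x^k-x^{k-1})$. Since $w^k=(S(x^{k-1}-x^k),r^k)$, this proves $w^k\in F(\tilde u^k)$.

The left side of \eqref{eq-identity} equals
\[
\|u^{k-1}-u^k\|_G^2+2\langle w^k,u^k-z\rangle
=\|x^k-x^{k-1}\|_S^2+\beta\|r^k\|^2-2\langle r^k,e^k\rangle+2\langle w^k,\tilde u^k-z\rangle ,
\]
and $\beta\|r^k\|^2-2\langle r^k,e^k\rangle=(2-\gamma)\rho\langle r^k,r^{k-1}\rangle$. This gives \eqref{eq-identity}.

For \eqref{eq-small}, let $\theta=\frac{2-\gamma}4\in[\epsilon,\frac12]$ and $W=M-\frac{2+\gamma}4\rho A^TA\succeq\epsilon\rho A^TA$. Then $S=W+\theta\rho A^TA$, and
\[
H_k=\|x^k-x^{k-1}\|_W^2+\theta\rho\|r^k+r^{k-1}\|^2\ge2\epsilon\rho\big(\|r^k\|^2+\|r^{k-1}\|^2\big).
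\]
This bounds the second quantity in \eqref{eq-small}. It also gives
\[
\|e^k\|^2\le\rho^2\big(\|r^k\|^2+\|r^{k-1}\|^2\big)\le\frac{\rho H_k}{2\epsilon},
\]
which bounds the third because $\gamma\ge4\epsilon$. Next, $S\preceq(1+\theta/\epsilon)W\preceq\epsilon^{-1}W$ and $\epsilon\le\frac14$ give $\|x^k-x^{k-1}\|_S^2\le\Gamma H_k/4$. Finally, $S\succeq2\epsilon\rho A^TA$ gives
\[
\|A^Te^k\|_{S^{-1}}^2\le\frac{\|e^k\|^2}{2\epsilon\rho}\le\frac{\Gamma H_k}4 .
\]
The triangle inequality now bounds the fourth quantity.
\end{proof}

By monotonicity of $F$, the identity \eqref{eq-identity} implies
\begin{equation}\label{eq-mono}
H_k+2\langle w,\tilde u^k-z\rangle\le\|u^{k-1}-z\|_G^2-\|u^k-z\|_G^2\qquad\text{whenever }w\in F(z).
\end{equation}
Taking $w=0$ shows that the distance from $u^k$ to each KKT point is nonincreasing. In particular, $\dis(u^k)$ is nonincreasing and $B_R$ is invariant.

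We now examine a window of $\ell$ iterations, with $\ell$ given by \eqref{eq-ell}. Let $u^0\in B_R$, and let $u^*\in B_R$ be its projection onto $U^*$. The initial error, the progress over the window, and an auxiliary quantity are
\[
D=\dis(u^0),\qquad E=D^2-\dis(u^\ell)^2,\qquad \omega=\sqrt{\Gamma E/\ell}.
\]
Write $(y^k,\zeta^k)=u^k-u^*$, so that $\|y^k\|_S^2+\beta^{-1}\|\zeta^k\|^2\le D^2$ for all $k\ge0$, and let
\begin{equation}\label{eq-g}
g^k=A^T(\zeta^k+e^k)-S(y^k-y^{k-1}).
\end{equation}
Apply \eqref{eq-FY} to $w^k\in F(\tilde u^k)$ and sum \eqref{eq-identity} with $z=u^*$. This yields
\begin{equation}\label{eq-budget}
\sum_{k=1}^{\ell}\big(H_k+2h(y^k)+2h^*(g^k)\big)=D^2-\|u^\ell-u^*\|_G^2\le E .
\end{equation}
All terms on the left are nonnegative, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq-omega}
\frac1\ell\sum_{k=1}^\ell\sqrt{\Gamma H_k}\le\omega .
\end{equation}
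The next three lemmas concern the averages
\[
X=\frac1\ell\sum_{k=1}^\ell\|y^k\|_S^2,\qquad Y=\frac1{\beta\ell}\sum_{k=1}^\ell\|\zeta^k\|^2,\qquad
\bar u=\frac1\ell\sum_{k=1}^\ell u^k,\qquad \bar D=\|\bar u-u^*\|_G .
\]
To handle multiple solutions, note that
\begin{equation}\label{eq-drift}
\|u^k-u^*\|_G^2-\|u^k-p\|_G^2\le D^2-\dis(u^k)^2\le E\qquad(p\in U^*,\ 1\le k\le\ell).
\end{equation}

The better growth constant controls one of the two mean squares.

\begin{lem}\label{lem-growth}
We have $\min\{X,Y\}\le\frac32E$.
\end{lem}

\begin{proof}
Since $U^*$ is a product, we may take $p=(p_x,\lambda^*)$ in \eqref{eq-drift}, with $p_x$ the point of $X^*$ closest to $x^k$ in $\|\cdot\|_S$. If $\mu=\mu_p$, then \eqref{eq-Pp} and \eqref{eq-small} give
\[
\|y^k\|_S^2\le E+\dist_S(x^k,X^*)^2\le E+\frac{2h(y^k)+\Gamma H_k}{\mu}.
\]
If $\mu=\mu_d$, we project the multiplier instead, and use \eqref{eq-Pd} with $g=g^k$ and \eqref{eq-small}:
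\[
\beta^{-1}\|\zeta^k\|^2\le E+\beta^{-1}\dist(\lambda^k,\Lambda^*)^2\le E+\frac{2h^*(g^k)+\Gamma H_k}{\mu}.
\]
Averaging over $k$ and using \eqref{eq-budget}, we obtain $\min\{X,Y\}\le E+\Gamma E/(\mu\ell)\le\frac32E$.
\end{proof}

The key step is to compare $X$ with $Y$. The statement is modeled on the equipartition of energy for a weakly damped oscillator. The proof pairs subgradients with iterates from other times, an idea that also underlies the multipliers of Zames and Falb \cite{ZF}.

\begin{lem}\label{lem-equi}
We have $|X-Y|\le\frac12E+3D\omega+\sqrt2\,D\bar D$.
\end{lem}

\begin{proof}
For $1\le j,k\le\ell$, the Fenchel--Young inequality gives $\langle g^k,y^j\rangle\le h^*(g^k)+h(y^j)$, and the right side is nonnegative. By \eqref{eq-budget}, each of the sums
\[
\Sigma_1=\frac1\ell\sum_{1\le k<j\le\ell}\langle g^k,y^j\rangle,\qquad
\Sigma_2=\frac1\ell\sum_{1\le j\le k\le\ell}\langle g^k,y^j\rangle
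\]
is therefore at most $E/2$. On the other hand, \eqref{eq-l} says that $\beta Ay^j=\zeta^{j-1}-\zeta^j$, so by \eqref{eq-g},
\[
\langle g^k,y^j\rangle=\frac1\beta\langle\zeta^k+e^k,\zeta^{j-1}-\zeta^j\rangle-\langle y^k-y^{k-1},Sy^j\rangle .
\]
The first term telescopes in $j$ and the second in $k$. Hence
\begin{align*}
\Sigma_1&=\frac1{\beta\ell}\sum_{k=1}^\ell\langle\zeta^k+e^k,\zeta^k-\zeta^\ell\rangle-\frac1\ell\sum_{j=1}^\ell\langle y^{j-1}-y^0,Sy^j\rangle,\\
\Sigma_2&=\frac1{\beta\ell}\sum_{k=1}^\ell\langle\zeta^k+e^k,\zeta^0-\zeta^k\rangle-\frac1\ell\sum_{j=1}^\ell\langle y^\ell-y^{j-1},Sy^j\rangle .
\end{align*}
With $(\bar y,\bar\zeta)=\bar u-u^*$, these identities become
\begin{align*}
\Sigma_1&=Y-X+\Big[\langle y^0,S\bar y\rangle-\frac{\langle\bar\zeta,\zeta^\ell\rangle}\beta\Big]
+\frac1\ell\sum_{k=1}^\ell\Big[\frac{\langle e^k,\zeta^k-\zeta^\ell\rangle}\beta+\langle y^k-y^{k-1},Sy^k\rangle\Big],\\
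\Sigma_2&=X-Y+\Big[\frac{\langle\bar\zeta,\zeta^0\rangle}\beta-\langle y^\ell,S\bar y\rangle\Big]
+\frac1\ell\sum_{k=1}^\ell\Big[\frac{\langle e^k,\zeta^0-\zeta^k\rangle}\beta-\langle y^k-y^{k-1},Sy^k\rangle\Big].
\end{align*}
In each line, the first bracket has absolute value at most $D(\|\bar y\|_S+\beta^{-1/2}\|\bar\zeta\|)\le\sqrt2D\bar D$. By \eqref{eq-small}, the bracket under the sum has absolute value at most $3D\sqrt{\Gamma H_k}$. The claim follows from \eqref{eq-omega} and $\Sigma_1,\Sigma_2\le E/2$.
\end{proof}

It remains to bound $\bar D$. As in the analysis of restarted methods \cite{AHLL,Fercoq}, the average approaches $U^*$ after order $1/\eta$ steps. Here the average is only a device of the proof.

\begin{lem}\label{lem-mean}
We have $\bar D^2\le\frac{17}{16}E+4\omega^2+\frac14D\bar D$.
\end{lem}

\begin{proof}
Let $t=\ell/64\ge1/\eta$, $z=J_t(\bar u)$ and $\Delta=\|\bar u-z\|_G$. Then $z\in B_R$, $\|z-u^*\|_G\le\bar D$, and $w=t^{-1}G(\bar u-z)\in F(z)$. The definition of $\eta$ gives $\dis(z)\le\Delta$, so $\dis(\bar u)\le2\Delta$. The leftmost expression in \eqref{eq-drift} is affine in $u^k$, so it is also at most $E$ at $\bar u$. Therefore
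\begin{equation}\label{eq-mean}
\bar D^2\le E+\dis(\bar u)^2\le E+4\Delta^2 .
\end{equation}
Now sum \eqref{eq-mono} over $1\le k\le\ell$. By \eqref{eq-small} and \eqref{eq-omega}, the average of the $\tilde u^k$ is within distance $\omega$ of $\bar u$. The sum of the left sides is thus at least
\[
\frac{2\ell}t(\Delta^2-\Delta\omega)\ge64(\Delta^2-\omega^2).
\]
The sum of the right sides is
\[
\|u^0-z\|_G^2-\|u^\ell-z\|_G^2=D^2-\|u^\ell-u^*\|_G^2-2\langle u^0-u^\ell,G(z-u^*)\rangle\le E+4D\bar D .
\]
So $4\Delta^2\le4\omega^2+\frac1{16}E+\frac14D\bar D$. Inserting this in \eqref{eq-mean} proves the lemma.
\end{proof}

Together, the three lemmas force a fixed amount of progress in every window.

\begin{prop}\label{prop-window}
If $\eta,\mu>0$ and $u^0\in B_R$, then $\dis(u^\ell)^2\le\frac{19}{20}\dis(u^0)^2$.
\end{prop}

\begin{proof}
Otherwise $D>0$ and $E<D^2/20$. Since $\ell\ge20\Gamma$, we have $\omega\le D/20$. Lemma~\ref{lem-mean} gives $\bar D(\bar D-D/4)\le0.064D^2$, and so $\bar D\le0.41D$.

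Every iterate in the window satisfies $\|u^k-u^*\|_G^2\ge\dis(u^\ell)^2=D^2-E$. By Lemmas~\ref{lem-growth} and \ref{lem-equi},
\[
D^2-E\le X+Y=2\min\{X,Y\}+|X-Y|\le\frac72E+3D\omega+\sqrt2D\bar D .
\]
Hence $D^2\le\frac92E+3D\omega+\sqrt2D\bar D\le(0.225+0.15+0.58)D^2<D^2$, a contradiction.
\end{proof}

Two more lemmas complete the picture. The first is a quantitative form of the known necessity of the error bound (compare \cite{Jiang}). The second relates the three constants (compare \cite{Fercoq}).

\begin{lem}\label{lem-lower}
If $w\in F(u^0)$, then $\|u^k-u^0\|_G\le(2k+\Gamma/2)\|w\|_{G^{-1}}$ for all $k\ge1$.
\end{lem}

\begin{proof}
Put $\Omega=\|w\|_{G^{-1}}$ and $Z=\max_{j\le k}\|u^j-u^0\|_G$. For $1\le j\le k$, inequality \eqref{eq-mono} with $z=u^0$ and \eqref{eq-small} give
\[
\|u^j-u^0\|_G^2-\|u^{j-1}-u^0\|_G^2\le2\Omega\big(Z+\sqrt{\Gamma H_j}\big)-H_j\le2\Omega Z+\Gamma\Omega^2 .
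\]
Summation yields $Z^2\le2k\Omega Z+k\Gamma\Omega^2$. Hence $Z\le(k+\sqrt{k^2+k\Gamma})\Omega\le(2k+\Gamma/2)\Omega$.
\end{proof}

\begin{lem}\label{lem-compare}
Let $\eta'$ be the error bound constant of $B_{2R}$. Then
\[
\frac1{2(1+1/\eta')^{2}}\le\min\{\mu_p,\mu_d\}\le2\eta+\frac{2\eta^2}\gamma .
\]
\end{lem}

\begin{proof}
Take $u\in B_R$ and $u^*\in U^*\cap B_R$. Let $v$ be $(x,\lambda^*)$ or $(x^*,\lambda)$, and let $z=(\hat x,\hat\lambda)=J_1(v)$. Both $v$ and $z$ lie in $B_{2R}$, so $\dis(v)\le(1+1/\eta')\|v-z\|_G$.

If $v=(x,\lambda^*)$, then $\lambda^*-\hat\lambda=\beta(A\hat x-c)$, and $S(x-\hat x)$ is a subgradient of $\Lag_\beta(\cdot\,;\lambda^*)$ at $\hat x$. Since $\beta\le2\rho$,
\[
2\Phi_p(x;u^*)\ge\Lag_\beta(x;\lambda^*)-\fo\ge\frac\beta2\|A\hat x-c\|^2+\|x-\hat x\|_S^2\ge\frac12\|v-z\|_G^2 .
\]
If $v=(x^*,\lambda)$, then $\lambda-\hat\lambda=\beta(A\hat x-c)$, and $S(x^*-\hat x)$ is a subgradient of $\Lag(\cdot\,;\hat\lambda)$ at $\hat x$. Thus
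\[
\fo=\Lag(x^*;\hat\lambda)\ge\Lag(\hat x;\hat\lambda)+\|x^*-\hat x\|_S^2=\Lag(\hat x;\lambda)+\|v-z\|_G^2 ,
\]
so $\Phi_d(\lambda;u^*)\ge\frac12\|v-z\|_G^2$. The two cases prove the first inequality.

For the second, let $u^*$ be the projection of $u\in B_R$, and let $w=(a,b)\in F(u)$. By \eqref{eq-Pp}--\eqref{eq-FY},
\[
\min\{\mu_p,\mu_d\}\dis(u)^2\le2\langle w,u-u^*\rangle+\rho\|b\|^2+\|a\|_{S^{-1}}^2
\le2\|w\|_{G^{-1}}\dis(u)+\frac2\gamma\|w\|_{G^{-1}}^2 .
\]
Divide by $\dis(u)^2$ and take the infimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
(i) Since $B_R$ is invariant, Proposition~\ref{prop-window} applies with any $u^k$ as the starting point. This is the first inequality in \eqref{eq-rate}. The second follows because $\dis(u^k)$ is nonincreasing and $(19/20)^{1/\ell}\le\sigma$. Also $(19/20)^{28}<\frac14$, so $K\le28\ell$.

For $j\ge k$, both $u^j$ and $u^k$ are within $\dis(u^k)$ of the projection of $u^k$. Hence $\|u^j-u^k\|_G\le2\dis(u^k)$, which gives the limit $u^\infty$ and the stated bound.

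(ii) Assume $K<\infty$, and let $u^0\in B_R$ and $w\in F(u^0)$. By Lemma~\ref{lem-lower},
\[
\tfrac12\dis(u^0)\le\dis(u^0)-\dis(u^K)\le\|u^K-u^0\|_G\le(2K+\Gamma/2)\|w\|_{G^{-1}} .
\]
Thus $\eta^{-1}\le4K+\Gamma$.

(iii) The instance is constructed in Section~\ref{subsec-lcqp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $\Gamma\ge16$, the bound on $\ell$ follows once we show $\mu\ge\delta$ and $\eta\ge\delta/7$. Note that $S\preceq\tau I$. To estimate $\eta$, take $u\in B_R\setminus U^*$ with projection $u^*$, take $w=(a,b)\in F(u)$, and write
\[
D=\dis(u),\qquad D_x=\|x-x^*\|_S,\qquad D_\lambda=\beta^{-1/2}\|\lambda-\lambda^*\|,\qquad \Omega=\|w\|_{G^{-1}} .
\]
In each case we derive a contradiction from $\Omega<\delta D/7$.

\emph{Case (a).} Strong convexity gives $h(y)\ge\frac\delta2\|y\|_S^2$ for every KKT point, so $\mu_p\ge\delta$. For every $v$,
\[
\Lag(v;\lambda)\ge\Lag(x;\lambda)+\langle a,v-x\rangle=\fo+h(x-x^*)-\langle w,u-u^*\rangle+\langle a,v-x^*\rangle .
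\]
Add $\Lag(v;\lambda^*)\ge\fo+\frac\delta2\|v-x^*\|_S^2$ and minimize over $v$. With $\lambda'=(\lambda+\lambda^*)/2$, we get
\[
2d(\lambda')\ge2\fo+\frac\delta2D_x^2-\Omega D-\frac{\Omega^2}{2\delta}.
\]
The midpoint of $u$ and $u^*$ lies in $B_R$, and $\dist(\lambda',\Lambda^*)=\frac12\|\lambda-\lambda^*\|$. Dual growth therefore gives $2\fo-2d(\lambda')\ge\frac\delta4D_\lambda^2$. Hence
\[
\frac\delta4D^2\le\Omega D+\frac{\Omega^2}{2\delta}<\Big(\frac17+\frac1{98}\Big)\delta D^2,
\]
which is false.

\emph{Case (b).} Let $C=\sum_{i\in\mathcal I}(L_i+\tau)^{-1}A_iA_i^T$. Given $r\in\R^m$, define $y(r)$ by $y_i=(L_i+\tau)^{-1}A_i^TC^{-1}r$ for $i\in\mathcal I$ and $y_i=0$ otherwise. At every KKT point, $\nabla f_i(x_i^*)=A_i^T\lambda^*$ for $i\in\mathcal I$. So
\begin{equation}\label{eq-lift}
Ay(r)=r,\qquad h(y(r))+\frac12\|y(r)\|_S^2\le\sum_{i\in\mathcal I}\frac{L_i+\tau}2\|y_i\|^2=\frac12\langle r,C^{-1}r\rangle\le\frac{\|r\|^2}{2\nu}.
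\end{equation}
Testing the supremum in \eqref{eq-Pd} with $y(\nu(\lambda-\lambda^*))$ shows that $\mu_d\ge\beta\nu\ge\delta$. With $g$ as in \eqref{eq-FY}, the inequality in \eqref{eq-Pd} then gives
\begin{equation}\label{eq-Dl}
\delta D_\lambda^2\le2h^*(g)+\Omega^2 .
\end{equation}
Next let $y=y(-b)$ and $x'=(x+x^*+y)/2$. By \eqref{eq-lift}, $h(y)+\frac12\|y\|_S^2\le\Omega^2/(2\delta)$, and in particular $\|y\|_S\le D\le R$. Thus $Ax'=c$ and $\|x'-x^\circ\|_S\le2R$. Primal growth and convexity give
\[
\delta\dist_S(x',X^*)^2\le2h(x'-x^*)\le h(x-x^*)+h(y).
\]
Also $D_x=2\dist_S(\frac{x+x^*}2,X^*)\le2\dist_S(x',X^*)+\|y\|_S$. By the Cauchy--Schwarz inequality and $\delta\le1$,
\[
\delta D_x^2\le6\delta\Big(\dist_S(x',X^*)^2+\frac12\|y\|_S^2\Big)\le6h(x-x^*)+\frac{3\Omega^2}\delta .
\]
Adding \eqref{eq-Dl} and using \eqref{eq-FY}, we obtain $\delta D^2\le6\Omega D+4\Omega^2/\delta<\frac{46}{49}\delta D^2$, which is false.

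For the stated parameters, $M=\rho\|A\|^2I$, $\Gamma=16$, and $\alpha/\tau=\gamma\rho\nu=\sqrt{\alpha\nu}/\|A\|$. Finally, if all $f_i$ are $L$-smooth, then $h\le\frac L2\|\cdot\|^2$ and $\Lambda^*=\lambda^*+\ker A^T$. Hence
\[
\fo-d(\lambda)=h^*\big(A^T(\lambda-\lambda^*)\big)\ge\frac{\|A^T(\lambda-\lambda^*)\|^2}{2L}\ge\frac{c_A^2}{2L}\dist(\lambda,\Lambda^*)^2. \qedhere
\]
\end{proof}

\section{Examples}\label{sec-4}
Choi and Choi \cite{CC} tested the algorithm numerically on linearly constrained quadratic programs (LCQP) and on resource allocation. We treat both models analytically, with $R=\infty$.

\subsection{The LCQP model}\label{subsec-lcqp}
Let $f(x)=\frac12x^TQx$ with $Q\succ0$ diagonal, let the blocks be scalar, and let $c=0$. One iteration is then a linear map $u^{k+1}=\mathcal Tu^k$. In both examples $U^*=\{0\}$.

\begin{proof}[Proof of Theorem~\ref{thm-main}(iii)]
Take $a=\sqrt q$ and
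\[
A=(a\ \ b),\qquad Q=\diag(1,q),\qquad \gamma=\rho=1,\qquad P_1=1-a^2,\qquad P_2=1-b^2 .
\]
Then $M=I$ and $\|A\|^2\le2q\le\frac12$. So $\Gamma=16$ is admissible and $\frac34I\preceq G\preceq I$.

The vector $w=F(u)=(x_1-a\lambda,\ qx_2-b\lambda,\ ax_1+bx_2)$ satisfies
\[
(q^2+b^2)(x_2^2+\lambda^2)=w_2^2+(w_3-aw_1)^2\le(1+q)\|w\|^2 .
\]
Since $u=(w_1,0,0)+(a\lambda,x_2,\lambda)$, we get $\|u\|\le(1+\frac{1+q}b)\|w\|\le\frac2b\|w\|$. Thus $\eta\ge b/2$. The point $u=(0,1,0)$ gives $\eta\le\frac43\sqrt{q^2+b^2}\le2b$ and $\mu_p\le\frac43(q+b^2)\le3q$, while $Q\succeq qS$ gives $\mu_p\ge q$.

In the supremum in \eqref{eq-Pd}, restricting to $y_2=0$ gives $\Phi_d\ge q\lambda^2/4$, and dropping $h$ gives $\Phi_d\le\frac23\|A\|^2\lambda^2$. Hence $q/2\le\mu_d\le3q$.

The iteration is
\[
x^{k+1}=(I+Q)^{-1}\big((I-A^TA)x^k+A^T\lambda^k\big),\qquad \lambda^{k+1}=\lambda^k-Ax^{k+1},
\]
so $\det\mathcal T=\frac{1-q-b^2}{2(1+q)}$. The vector $(1,0,a)$ is an eigenvector with eigenvalue $\frac12$. The other two eigenvalues therefore have product $\frac{1-q-b^2}{1+q}\ge1-3q$, and the spectral radius $\varrho$ satisfies $\varrho^2\ge1-3q$. The definition of $K$ gives $\varrho^K\le\frac12$. Thus $1-3qK\le(1-3q)^K\le\frac14$, that is, $K\ge1/(4q)$.
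\end{proof}

The second example shows that no tuning improves the order $\sqrt{\kappa\chi}$, even asymptotically and with three scalar blocks.

\begin{prop}
Let $\kappa,\chi\ge1$ and
\[
Q=\diag(1,1,\kappa),\qquad A=\begin{pmatrix}1&1&0\\0&0&\sqrt{2/\chi}\end{pmatrix}.
\]
For all $\rho,\gamma,P_1,P_2,P_3$ satisfying Assumption~\ref{ass-2}, the spectral radius of $\mathcal T$ is at least $1-5/\sqrt{\kappa\chi}$.
\end{prop}

\begin{proof}
The equation $u-\mathcal Tu=(y,\zeta)$ reads
\[
\beta A(x-y)=\zeta,\qquad Q(x-y)=A^T(\lambda-\rho Ax)+My .
\]
Put $C=AQ^{-1}A^T=\diag(2,2/(\kappa\chi))$ and $Z=Q^{-1}-Q^{-1}A^TC^{-1}AQ^{-1}$. Then $Z=\frac12vv^T$ with $v=(1,-1,0)^T$, and the unique solution is
\[
x=(I+ZM)y+\beta^{-1}Q^{-1}A^TC^{-1}\zeta,\qquad
\lambda=(\rho A-C^{-1}AQ^{-1}M)y+(\beta^{-1}C^{-1}+\gamma^{-1}I)\zeta .
\]
Assumption~\ref{ass-2} implies $M_1,M_2\ge\beta/2$. Therefore
\[
\operatorname{tr}(I-\mathcal T)^{-1}\ge\frac{M_1+M_2}2+\frac{\kappa\chi}{2\beta}\ge\frac\beta2+\frac{\kappa\chi}{2\beta}\ge\sqrt{\kappa\chi}.
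\]
So one of the five eigenvalues $z$ of $\mathcal T$ satisfies $|1-z|\le5/\sqrt{\kappa\chi}$.
\end{proof}

\subsection{The optimal resource allocation problem}
Consider scalar blocks with the constraint $\sum_ix_i=0$, so that $\|A\|^2=N$. Suppose that all costs are $\alpha$-strongly convex and that $f_1$ is $L$-smooth. The other costs may have kinks and capacity constraints. Varying $x_1$ alone shows that $\fo-d(\lambda)\ge(\lambda-\lambda^*)^2/(2L)$. Corollary~\ref{cor}(a) with tuned parameters gives
\[
K=O\big(\sqrt{NL/\alpha}\big).
\]

The general estimates $\eta^{-2}$ and $1/\min\{\mu_p,\mu_d\}$ do not yield this bound. To see this, let $f_i(x_i)=x_i^2/2$, with the constraint $0\le x_i\le1$ for $i\ge3$. Then $U^*=\{0\}$. Take $\gamma=1$ and $M=\rho NI$, so that $S\succeq\frac{\rho N}2I$. For $\lambda<0$, the constrained blocks cannot increase the linear term in \eqref{eq-Pd}, and so
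\[
\Phi_d(\lambda;0)\le2\sup_t\Big\{\lambda t-\frac{\rho N}4t^2\Big\}=\frac{2\lambda^2}{\rho N}.
\]
Thus $\mu_d\le4/N$, and $(1+1/\eta)^2\ge N/8$ by Lemma~\ref{lem-compare}. Both estimates are at least of order $N$ for every $\rho$, whereas $K=O(\sqrt N)$ for $\rho=N^{-1/2}$.

Case (b) covers a variant without strong convexity. Let $A_1=I_m$, let $f_1$ be an $L$-smooth penalty on the imbalance of resources, and normalize $\|[A_2\ \cdots\ A_N]\|\le1$. Suppose that the reduced objective
\[
f_1\Big(c-\sum_{i\ge2}A_ix_i\Big)+\sum_{i\ge2}f_i(x_i)
\]
exceeds its minimum by at least $\alpha_0/2$ times the squared distance to its set of minimizers. With $\gamma=1$ and $M=2\rho I$, Corollary~\ref{cor}(b) applies with $\alpha=\alpha_0/2$ and $\nu=1/(L+2\rho)$. The choice $\rho=\sqrt{\alpha_0L}$ gives $K=O(1+\sqrt{L/\alpha_0})$, even when the minimizer is not unique.

\section{Conclusion}\label{sec-5}
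For a fixed parameter margin, the Jacobi-Proximal ADMM halves the distance to the KKT set in $O(1+1/\eta+1/\max\{\mu_p,\mu_d\})$ iterations. Smoothness, strong convexity, rank conditions and uniqueness are not required. The bound has the best possible order in terms of $\eta$ and $\max\{\mu_p,\mu_d\}$, and in the setting of \cite{CC} it gives the optimal order $\sqrt{\kappa\chi}$. When both growth constants are much smaller than $\eta$, it is sharp in the worst case, but we do not determine the rate of each individual problem.

\end{document}
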